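# Polyhedral versus round norms in mixed-integer optimization: a complexity gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential linearization methods solve mixed-integer linear programs in order to avoid Euclidean projections, although both tasks are polynomial in the classical tractable classes of integer programs. We construct integer programs over which every linear or separable convex piecewise-linear objective is minimized in polynomial time, for all bounds and right-hand sides, while Euclidean projection is NP-hard. On these sets, projection in the $\ell_p$-norm is polynomial for $p\in\{1,\infty\}$ and NP-hard for every $1<p<\infty$, and a separable convex objective given by an oracle can require exponentially many evaluations. Hence the Hochbaum–Shanthikumar reduction of separable convex to linear integer optimization has no polynomial extension to general matrices, unless P = NP. A second construction shows that tractable trust region subproblems can give essentially no better approximation of a projection than the equivalence of norms does.

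**AMS MSC.** 68Q17, 90C10, 90C11, 90C60.

## 1 Introduction

Nonlinear models with discrete decisions are often solved with software built for linear ones. The nonlinearity is replaced by a sequence of linear models, and the constraints go unchanged to a solver for mixed-integer linear programs (MILP). De Marchi [8] builds a local method on this principle. It replaces the "round" Euclidean projection of gradient methods by linear minimization within a polyhedral trust region. The stated motive is that projections are mixed-integer quadratic programs and are more expensive in practice [8, 9]. We ask whether this difference can be intrinsic:

> If all linear subproblems over a feasible set are tractable, can the Euclidean projection onto that set still be intractable?

Projection is an instance of the separable problem

$$
\text{minimize}\quad f(x):=\sum_j f_j(x_j)\qquad\text{over}\quad x=(u,z)\in\mathcal X, \tag{P}
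$$

where $\mathcal X$ consists of the points of a polyhedron whose components $z$ are integers. Unless stated otherwise, we assume that

- **(A1)** each $f_j\colon\mathbb R\to\mathbb R$ is convex;
- **(A2)** $\mathcal X$ is bounded, and all data are rational and written in binary;
- **(A3)** a piecewise-linear $f_j$ is given as the maximum of a list of affine functions.

Existing theory suggests a negative answer. For totally unimodular matrices, in fixed dimension, and for matrices with small coefficients and small treedepth, tractability of the linear integer program extends to (P); see [4, 10, 13]. We prove that the answer is nevertheless positive, even for pure integer programs and even if the subproblems may use arbitrary separable convex piecewise-linear models.

**Related Work.** Hochbaum and Shanthikumar [13] established the principle that separable convex optimization is not much harder than linear optimization. Their reduction uses piecewise-linear models whose size is polynomial in the dimension and in the largest subdeterminant. For continuous problems, Chubanov [5] removed the dependence on subdeterminants.

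The closest negative results are due to Brand, Koutecký, Lassota and Ordyniak [4]. They exhibit mixed-integer classes in which linear optimization with integral data is tractable and separable convex optimization is hard. However, their hardness already holds for linear objectives once bounds and right-hand sides may be fractional, and their convex functions are piecewise linear. Those classes therefore do not separate projection from linearization, and they need continuous variables. We know of no earlier separation for pure integer programs, or between piecewise-linear and quadratic objectives.

Projection and linear minimization over convex sets are compared in [6, 18]. Linear minimization under a round *constraint*, which is not separable, is NP-hard already over a scaled integer lattice [1]. The Euclidean norm can be approximated by polyhedral ones through additional coupling constraints [3] or through embeddings that mix coordinates [16]. Both devices change the structure of the feasible set, which is what we keep fixed.

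Our first construction extends the mixing set with divisible capacities, over which linear optimization is polynomial [7, 20]. It uses a quadratic analogue of the classical expansion of a parabola into sawtooth functions, which also underlies [2, 19].

**Contributions and Outline.** Section 2 introduces the subproblems and a class of feasible sets that we call dyadic. Section 3 gives a polynomial algorithm for all separable convex piecewise-linear objectives over dyadic sets (Theorem 3.5). Section 4 contains the lower bounds:

- Projection onto dyadic sets is polynomial in the $\ell_1$- and $\ell_\infty$-norms and NP-hard in every other $\ell_p$-norm. This is the main result (Theorem 4.2).
- The gap between linear and quadratic objectives persists in standard form, with matrix entries in $\{-1,0,1\}$ (Corollary 4.3).
- Separable convex minimization over dyadic sets needs exponentially many evaluations, with no complexity assumption (Theorem 4.5).
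- On a second class of sets, trust region subproblems are polynomial while Euclidean projection in $m$ variables is NP-hard to approximate within $m^{1/2-\varepsilon}$ (Theorem 4.6). The exponent $1/2$ is optimal.

## 2 Subproblems and Feasible Sets

We first fix the tasks to be compared, and then the sets on which they differ.

### 2.1 From trust regions to projections

Let $\mathbb B$ be a box, that is, a product of closed intervals. We consider

$$
\text{minimize}\quad \langle c,x\rangle\qquad\text{over}\quad x\in\mathcal X\cap\mathbb B, \tag{TR}
$$

$$
\text{minimize}\quad \sum_j f_j(x_j)\qquad\text{over}\quad x\in\mathcal X\cap\mathbb B,\qquad f_j\text{ convex piecewise linear}. \tag{SL}
$$

The subproblem of [8] with an $\ell_\infty$ trust region is the case of (TR) in which $\mathbb B$ restricts only $u$. The *separable linearization* (SL) contains (TR) and the subproblems of [13].

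An *$\ell_p$-projection* of a rational point $\bar x$ is a minimizer of $\|x-\bar x\|_p$ over $\mathcal X$. For $p=1$ this is an instance of (SL). If $\mathcal X$ consists of integer points, the case $p=\infty$ reduces to polynomially many feasibility tests (TR) by bisection on the radius.

### 2.2 Dyadic sets

Let $n\ge1$, $S\subseteq\{1,\dots,n\}$ and $K:=n+1$. Write the integer variables as $z=(s,z_1,\dots,z_n)$, put $N:=\sum_{i\in S}z_i$, and consider the linear forms

$$
s,\qquad z_i,\qquad y_i:=s-2^iz_i\quad(1\le i\le n),\qquad w_\pm:=Ks\pm N. \tag{1}
$$

**Definition 2.1 (dyadic sets).** A matrix $W$ is *dyadic* if, for some $n$ and $S$, each of its rows is a nonzero integer multiple of one of the forms (1). A *dyadic set* is

$$
\mathcal X(W,M):=\{(u,z)\mid u=Wz,\ z\in\mathbb Z^{n+1},\ \|z\|_\infty\le M\},
$$

where $W$ is dyadic and $M\in\mathbb N$. The pair $(n,S)$ is part of its description.

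All points of a dyadic set are integral, so it does not matter whether $u$ is declared real or integer.

The key feature of these sets is a separable quadratic with exponentially many minimizers. Define the integer-valued function

$$
Q(z):=s^2-(2s+1)\sum_{i=1}^n z_i+\sum_{i=1}^n2^iz_i^2 .
$$

Expanding the squares and using $\sum_{i=1}^n2^{-i}+2^{-n}=1$ gives

$$
Q(z)+\tfrac14+2^{n-2}=\sum_{i=1}^n2^{-i}\bigl(y_i+\tfrac12\bigr)^2+2^{-n}\bigl(s+\tfrac12-2^{n-1}\bigr)^2. \tag{2}
$$

**Lemma 2.2.** We have $Q\ge0$ on $\mathbb Z^{n+1}$. Equality holds if and only if $0\le s<2^n$ and $z_i=\lfloor s/2^i+1/2\rfloor$ for all $i$.

*Proof.* By (2), for fixed $s$ the unique minimizer has $z_i$ equal to the integer nearest to $(s+\frac12)/2^i$. This integer is $\hat z_i(s):=\lfloor s/2^i+1/2\rfloor$. Let $\hat Q(s)$ be the minimal value and $T(s):=\sum_i\hat z_i(s)$.

In passing from $s-1$ to $s$, the number $\hat z_i$ increases by one if $s\equiv2^{i-1}\pmod{2^i}$, and is unchanged otherwise. The congruence holds for exactly one $i$ if $2^n\nmid s$, and for none if $2^n\mid s$. Since $T(0)=0$, we obtain $T(s)=s-\lfloor s/2^n\rfloor$.

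When $\hat z_i$ jumps from $t$ to $t+1$, the term $2^i\hat z_i^2$ increases by $2^i(2t+1)=2s$. Therefore

$$
\hat Q(s)-\hat Q(s-1)=2s-1-T(s)-T(s-1)=\lfloor s/2^n\rfloor+\lfloor (s-1)/2^n\rfloor .
$$

This difference is negative for $s\le0$, zero for $0<s<2^n$ and positive for $s\ge2^n$. The claim follows from $\hat Q(0)=0$. ∎

**Example 2.3.** For $n=2$, the zeros of $Q$ are $(0,0,0)$, $(1,1,0)$, $(2,1,1)$ and $(3,2,1)$. In general, the rounding costs of the $y_i$ in (2) cancel the parabola in $s$ at $2^n$ consecutive integers. A piecewise-linear function needs $2^{n-1}$ pieces to reproduce this cancellation. Section 4 uses the forms $w_\pm$ to encode a subset sum problem among the tied points.

## 3 Piecewise-linear minimization method

This section solves (SL) over dyadic sets. We eliminate $z_1,\dots,z_n$ with a Lagrange multiplier and then minimize a sum of periodic functions of $s$. Intervals for integer variables are understood to contain only integers.

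### 3.1 Algorithm

Every coordinate of $x$ is a multiple of a form in (1), so the objective terms and the bounds can be collected form by form. We round all bounds inward to integers and stop if an interval becomes empty. The bounds on $s,z_1,\dots,z_n$ give finite intervals $I_0,I_1,\dots,I_n$.

A bound on $y_i$ or $w_\pm$ is replaced by a penalty: the distance to the allowed interval, multiplied by a number exceeding the oscillation of the objective on $I_0\times\dots\times I_n$. Such a number has polynomial length. A minimizer of the penalized problem is feasible and optimal whenever (SL) is feasible.

Finally, we replace each function by the linear interpolant of its values at the integers. This preserves convexity and at most doubles the number of breakpoints. It remains to minimize

$$
\varphi(s)+\sum_{i=1}^n h_i(s,z_i)+\Omega(s,N)\qquad\text{over}\quad s\in I_0,\ z_i\in I_i, \tag{3}
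$$

where

$$
h_i(s,t):=\chi_i(t)+\psi_i(s-2^it),\qquad \Omega(s,N):=\omega_+(Ks+N)+\omega_-(Ks-N).
$$

The functions $\varphi,\chi_i,\psi_i,\omega_\pm\colon\mathbb R\to\mathbb R$ are convex and piecewise linear, with integer breakpoints.

Let $H(s,N)$ be the minimum of $\varphi(s)+\sum_ih_i(s,z_i)$ over $z_i\in I_i$ with $\sum_{i\in S}z_i=N$, or $+\infty$ if there is no such point. The value of (3) for fixed $s$ is

$$
V(s):=\min_{N\in\mathbb Z}\ \{H(s,N)+\Omega(s,N)\}.
$$

For a multiplier $\mu\in\mathbb Q$, let

$$
g_i(s;\mu):=\min_{t\in I_i}\ \{h_i(s,t)-\mu t\},
$$

and denote the interval of minimizers by $[t_i^-(s;\mu),t_i^+(s;\mu)]$. Put

$$
N^\pm(s;\mu):=\sum_{i\in S}t_i^\pm(s;\mu),\qquad
G(s;\mu):=\varphi(s)+\sum_{i\in S}g_i(s;\mu)+\sum_{i\notin S}g_i(s;0).
$$

Let $\nu$ be the total number of breakpoints of $\psi_1,\dots,\psi_n$. Let $\Lambda$ consist of $0$ and all numbers $c-2^ic'$, where $i\in S$, $c$ is a slope of $\chi_i$ and $c'$ is a slope of $\psi_i$.

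> **Algorithm 1** (separable linearization over a dyadic set). Minimizations over empty sets are skipped.
>
> 1. For each sign $\sigma$, each breakpoint $b$ of $\omega_\sigma$ and each $\mu\in\Lambda$, set $N(s):=\sigma(b-Ks)$ and do the following.
>    - (a) Record all $s\in I_0$ with $1\le N(s)-N^+(s;\mu)\le\nu$.
>    - (b) Record a minimizer of $G(s;\mu)+\mu N(s)+\Omega(s,N(s))$ among the $s\in I_0$ with $N^-(s;\mu)\le N(s)\le N^+(s;\mu)$.
> 2. For each pair of maximal closed intervals $T_+,T_-$ on which $\omega_+,\omega_-$ are affine, write $\Omega(s,N)=es+e_0-\mu N$ on the region $Ks\pm N\in T_\pm$. Record a minimizer of $G(s;\mu)+es+e_0$ among the $s\in I_0$ for which some integer $N\in[N^-(s;\mu),N^+(s;\mu)]$ puts $(s,N)$ in that region.
> 3. Return the recorded $s$ with the least $V(s)$, together with $z_1,\dots,z_n$ attaining $V(s)$.

### 3.2 Complexity analysis

The functions minimized in Steps 1(b) and 2 are nonconvex and may have exponentially many pieces. They have short descriptions of the following kind.

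**Definition 3.1 (sawtooth sums).** A *tooth* is a function $\mathbb Z\to\mathbb Q$ specified by a finite interval $J$, a modulus $2^i$, integers $a$ and $0\le\rho<2^i$, and rationals $\beta,\gamma$. With $r:=(s-a)\bmod2^i$, its value at $s$ is $\beta r+\gamma$ if $s\in J$ and $r\le\rho$, and zero otherwise. A *sawtooth sum* is a sum of teeth, given as a list.

An affine function restricted to a finite interval is a tooth with a large modulus. Hence piecewise-linear functions on $I_0$ are sawtooth sums.

**Lemma 3.2.** A sawtooth sum can be minimized over a finite interval in polynomial time.

*Proof.* Split the interval at the endpoints of the intervals $J$ and treat each part separately. On one part, we discard the teeth whose $J$ misses it and regard the others as periodic. After a translation and a scaling, the part is $\{0,\dots,e-1\}$ and all coefficients are integers.

Choose $L$ such that $2^L$ is at least $e$ and at least every modulus. Let $P_i$ be the sum of the teeth with modulus $2^i$, and let $F_i:=P_0+\dots+P_i$. Then $F_i$ has period $2^i$, and we must minimize $F_L$. Let $B$ be an integer of polynomial length that bounds all $|P_i|$ and $|F_i|$.

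Let $C$ consist of $0$, $e$, and the numbers $a$ and $a+\rho+1$ of all teeth. A *cell of level $i$* is an interval $\{b,\dots,b'-1\}$, where $b<b'$ are consecutive points of $C+2^i\mathbb Z$. These cells have the following properties.

- The function $P_i$ is affine, with integer coefficients, on each cell of level $i$.
- Up to translation by $2^i\mathbb Z$, there are at most $|C|$ cells of level $i$. We represent them by those in $[0,2^i)$.
- Each cell of level $i\ge1$ is a union of at most $2|C|$ cells of level $i-1$. Cells of level $0$ are points.
- The interval $\{0,\dots,e-1\}$ is a union of at most $|C|$ cells of level $L$.

For a cell $E$ of level $i$ and $\lambda\in\mathbb Z$, define

$$
m_E(\lambda):=\min_{s\in E}\ \{F_i(s)+\lambda s\}.
$$

It suffices to evaluate $m_E(0)$, with a minimizer, for the cells of level $L$. By periodicity, $m_{E+t}(\lambda)=m_E(\lambda)+\lambda t$ for $t\in2^i\mathbb Z$, so only representatives need to be considered. If $P_i(s)=\alpha s+\gamma$ on $E$, and $E_1,\dots,E_k$ are the subcells of $E$ from left to right, then

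$$
m_E(\lambda)=\gamma+\min_j m_{E_j}(\lambda+\alpha). \tag{4}
$$

To avoid branching in (4), we precompute which subcell is best. Let $j<l$. Increasing $\lambda$ by one raises $m_{E_j}$ by at most $\max E_j$ and raises $m_{E_l}$ by at least $\min E_l$. Hence $m_{E_j}-m_{E_l}$ is strictly decreasing, and there is an integer threshold $\lambda_{jl}$ such that

$$
m_{E_j}(\lambda)\le m_{E_l}(\lambda)\iff\lambda\ge\lambda_{jl}.
$$

The inequality holds for $\lambda\ge2B$ and fails for $\lambda<-2B$, so $|\lambda_{jl}|\le2B$.

Suppose that the thresholds are known for all representatives of level at most $i$. The best subcell in (4) is then identified by comparing $\lambda+\alpha$ with thresholds. Thus $m_E(\lambda)$ and a minimizer are obtained at level $i$ by following a single chain of $i$ subcells. Along this chain, $\lambda$ changes by at most $2B$ per level, so the evaluation takes polynomial time.

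Each threshold of level $i+1$ is now found by bisection with $O(\log(B+2))$ such evaluations. There are $O(L|C|^3)$ thresholds in total, which proves the claim. ∎

Next we eliminate a single variable $z_i$. Define the *increments*

$$
\delta_i(s,t):=h_i(s,t+1)-h_i(s,t),\qquad t\in I_i\setminus\{\max I_i\}.
$$

They are nondecreasing in $t$, so

$$
t_i^-(s;\mu)=\min I_i+\#\{t\mid\delta_i(s,t)<\mu\},\qquad
t_i^+(s;\mu)=\min I_i+\#\{t\mid\delta_i(s,t)\le\mu\}. \tag{5}
$$

In particular, both numbers can be computed by bisection.

**Lemma 3.3.** Fix $i$ and $\mu\in\mathbb Q$.

1. When $s$ increases by one, each of $t_i^\pm(s;\mu)$ increases by zero or one.
2. On $I_0$, the function $g_i(\cdot;\mu)$ is a sawtooth sum that can be computed in polynomial time.

*Proof.* Put $q:=2^i$ and $D(y):=\psi_i(y+q)-\psi_i(y)$. The function $D$ is nondecreasing, and

$$
\delta_i(s,t)=\chi_i(t+1)-\chi_i(t)-D(s-qt-q).
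$$

Consequently $\delta_i(s+1,t)\le\delta_i(s,t)\le\delta_i(s+1,t+1)$ wherever these are defined. Together with (5), this proves the first assertion.

For the second, partition $I_i$ into its two endpoints, the breakpoints of $\chi_i$ in $I_i$, and the intervals strictly between these points. By monotonicity, the $s\in I_0$ for which $t_i^-(s;\mu)$ lies in a given part form an interval $J$, which is found by bisection. It suffices to describe $g_i$ on each nonempty $J$.

If the part is an endpoint or a breakpoint $t$, then $g_i(s;\mu)=h_i(s,t)-\mu t$ is piecewise linear on $J$.

Otherwise, $\chi_i(t)-\mu t=ct+c_0$ on the part and at its two neighbors, which belong to $I_i$. For $s\in J$, the point $t_i^-(s;\mu)$ is then a local minimizer over $\mathbb Z$ of the convex function $t\mapsto ct+c_0+\psi_i(s-qt)$, and hence a global one. With $\tilde\psi(y):=\psi_i(y)-cy/q$, this gives

$$
g_i(s;\mu)=c_0+cs/q+\min\{\tilde\psi(y)\mid y\equiv s\ (\mathrm{mod}\ q)\}.
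$$

The difference $\tilde D(y):=\tilde\psi(y+q)-\tilde\psi(y)$ is nondecreasing. For one $s_0\in J$, the minimizer $y_0:=s_0-q\,t_i^-(s_0;\mu)$ satisfies $\tilde D(y_0-q)\le0\le\tilde D(y_0)$. Bisection therefore finds an integer $a$ with $\tilde D(a-1)\le0\le\tilde D(a)$.

Every $y\in[a,a+q)$ satisfies $\tilde D(y-q)\le0\le\tilde D(y)$, so it minimizes $\tilde\psi$ in its residue class. Hence

$$
g_i(s;\mu)=c_0+cs/q+\tilde\psi\bigl(a+((s-a)\bmod q)\bigr)\qquad(s\in J).
$$

The last term is a sum of teeth, one for each linear piece of $\tilde\psi$ in $[a,a+q)$. ∎

For fixed $s$, what remains is a resource allocation problem, to which the classical greedy rule applies [14]. The third assertion below shows that the multipliers in $\Lambda$, which do not depend on $s$, suffice up to an error of $\nu$.

**Lemma 3.4.** Fix $s\in I_0$.

1. The function $H(s,\cdot)$ is convex on $\mathbb Z$. The value $V(s)$ and a point attaining it can be computed in polynomial time.
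2. For each $\mu$, the minimum of $H(s,N)-\mu N$ over $N\in\mathbb Z$ equals $G(s;\mu)$. It is attained exactly on $[N^-(s;\mu),N^+(s;\mu)]$.
3. If $H(s,N)<\infty$, then $N^-(s;\mu)\le N\le N^+(s;\mu)+\nu$ for some $\mu\in\Lambda$.

*Proof.* Let $i\in S$. Since $\chi_i$ has integer breakpoints, $\delta_i(s,t)$ is a convex combination of elements of $\Lambda$. It belongs to $\Lambda$ unless a breakpoint of $\psi_i$ lies strictly between $s-2^i(t+1)$ and $s-2^it$. For fixed $i$, these open intervals are disjoint. Thus at most $\nu$ of the increments with $i\in S$ lie outside $\Lambda$.

The function $H(s,\cdot)$ is obtained by starting from $z_i=\min I_i$, $i\in S$, and taking these increments in increasing order. The other variables are minimized individually. Hence $H(s,\cdot)$ is convex. It has at most $|\Lambda|+\nu$ different slopes, whose multiplicities are found by bisection. Adding the convex function $\Omega(s,\cdot)$ and minimizing proves the first assertion.

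The second assertion holds because minimizing over $N$ removes the coupling between the $z_i$.

For the third, note that $N^-(s;\min\Lambda)$ and $N^+(s;\max\Lambda)$ are the least and the greatest feasible $N$. Take the largest $\mu\in\Lambda$ with $N^-(s;\mu)\le N$. If $\mu=\max\Lambda$, we are done. Otherwise let $\mu'$ be the next element of $\Lambda$. At most $\nu$ increments lie strictly between $\mu$ and $\mu'$, so (5) gives $N<N^-(s;\mu')\le N^+(s;\mu)+\nu$. ∎

**Theorem 3.5.** Over dyadic sets, (SL) can be solved, or recognized as infeasible, in polynomial time.

*Proof.* We show that Algorithm 1 solves (3) in polynomial time.

*Running time.* By Lemma 3.3, a unit step in $s$ raises $N^\pm(s;\mu)$ by an amount in $[0,n]$. Since $K>n$, the difference between $N^\pm(\cdot;\mu)$ and any affine function of slope $K$ or $-K$ is strictly monotone. Hence Step 1(a) records at most $\nu$ points per pass, and the domain in Step 1(b) is an interval. Both are found by bisection.

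In Step 2, the admissible $N$ form the intersection of the three intervals

$$
[N^-(s;\mu),N^+(s;\mu)],\qquad T_+-Ks,\qquad Ks-T_- ,
$$

whose finite endpoints are integers. They have a common integer if and only if every left endpoint is at most every right endpoint. The difference of two finite endpoints from different intervals is monotone in $s$. So the domain in Step 2 is also an interval that can be found by bisection.

The objectives in Steps 1(b) and 2 are sawtooth sums by Lemma 3.3, and Lemma 3.2 minimizes them. There are polynomially many passes, and Step 3 is covered by Lemma 3.4.

*Correctness.* By the second assertion of Lemma 3.4, each objective in Steps 1(b) and 2 equals $H(s,N)+\Omega(s,N)$ for some $N$, at every $s$ in its domain. It is therefore an upper bound on $V$. Let $(s^*,N^*)$ minimize $H+\Omega$. It suffices to show that $s^*$ is recorded in Step 1(a), or that one of these upper bounds takes the optimal value at $s^*$.

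Suppose first that $Ks^*+\sigma N^*$ is a breakpoint $b$ of $\omega_\sigma$ for some sign $\sigma$, so that $N^*=N(s^*)$. Choose $\mu\in\Lambda$ by the third assertion of Lemma 3.4. If $N^*>N^+(s^*;\mu)$, then Step 1(a) records $s^*$. Otherwise $s^*$ belongs to the domain in Step 1(b), and that objective takes the optimal value at $s^*$.

Suppose instead that both numbers $Ks^*\pm N^*$ lie in the interior of intervals $T_\pm$ from Step 2. Since breakpoints are integers, $(s^*,N^*-1)$ and $(s^*,N^*+1)$ lie in the same region. Hence $N^*$ is a local minimizer of $H(s^*,N)-\mu N$, and by convexity a global one. Lemma 3.4 gives $N^*\in[N^-(s^*;\mu),N^+(s^*;\mu)]$. Thus $s^*$ belongs to the domain in Step 2, and that objective takes the optimal value at $s^*$. ∎

## 4 Round Objectives

We now turn to objectives with curvature. We treat exact projections first, then objectives given by an oracle, and finally approximate projections.

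### 4.1 Exact projections

An instance of the NP-complete problem SUBSET SUM consists of positive integers $a_0,\dots,a_{k-1}<2^\ell$ and an integer $b$. It asks whether $\sum_ra_r\xi_r=b$ for some $\xi\in\{0,1\}^k$.

**Lemma 4.1.** From such an instance one can compute, in polynomial time, a pair $(n,S)$ and a separable convex quadratic $\Phi$ in the forms $y_1,\dots,y_n,w_+,w_-$, with positive quadratic coefficients, such that:

1. if the instance is solvable, then $\Phi(z)\le1/16$ for some $z\in\mathbb Z^{n+1}$ with $\|z\|_\infty\le2^n$;
2. otherwise $\Phi\ge9/16$ on $\mathbb Z^{n+1}$.

*Proof.* Put $B:=\ell+k+2$ and $n:=kB$. We write the binary digits of the $a_r$ into $S$:

$$
S:=\{rB+1+\ell-e\mid 0\le r<k,\ \text{the digit of }2^e\text{ in }a_r\text{ is }1\}.
$$

The elements that come from $a_r$ lie in $[rB+2,\,rB+\ell+1]$. Let $\alpha:=\sum_{i\in S}2^{-i}\in[0,1)$, and define the linear forms

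$$
\theta:=\sum_{i\in S}2^{-i}y_i=\alpha s-N,\qquad
d_j:=-s+\sum_{i=1}^jz_i+2z_{j+1}\quad(0\le j<n).
$$

The objective is

$$
\Phi(z):=\bigl(2^{\ell+1}\theta-b\bigr)^2+\sum_{j:\ B\nmid j}d_j+4^{\ell+1}(K^2-\alpha^2)\,2^n\,Q(z).
$$

*Separability.* By (2), the quadratic part of $2^nQ$ is $s^2+\sum_i2^{n-i}y_i^2$. Moreover,

$$
\theta^2+(K^2-\alpha^2)s^2=K^2s^2-2\alpha sN+N^2=\frac{K-\alpha}{2K}\,w_+^2+\frac{K+\alpha}{2K}\,w_-^2 .
$$

So the quadratic part of $\Phi$ is a combination of $y_1^2,\dots,y_n^2,w_+^2,w_-^2$ with positive coefficients. These forms span all linear forms in $z$, because $2Ks=w_++w_-$. The linear part of $\Phi$ can therefore be written in them as well.

*Points with $Q\ge1$.* By (2), each of $|y_i+\frac12|$ and $|s+\frac12-2^{n-1}|$ is at most

$$
\bigl(2^n(Q+\tfrac14+2^{n-2})\bigr)^{1/2}\le2^nQ .
$$

It follows that $\|z\|_\infty\le2^{n+1}Q$ and $|d_j|\le(n+2)2^{n+1}Q$. Since $K^2-\alpha^2\ge n(n+2)$, we obtain

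$$
\Phi(z)\ge(4^{\ell+1}-2)\,n(n+2)\,2^nQ\ge1 .
$$

*Points with $Q=0$.* By Lemma 2.2, we have $0\le s<2^n$ and

$$
z_i=\lfloor s/2^i+1/2\rfloor=\lfloor s/2^{i-1}\rfloor-\lfloor s/2^i\rfloor .
$$

Hence $d_j=\lfloor s/2^j\rfloor-2\lfloor s/2^{j+1}\rfloor$ is the $j$-th binary digit of $s$, and

$$
y_i=\sum_{j<i}2^jd_j-2^id_{i-1}.
$$

If $d_j=1$ for some $j$ not divisible by $B$, then $\Phi(z)\ge1$.

The remaining points correspond bijectively to the vectors $\xi\in\{0,1\}^k$, through $\xi_r:=d_{rB}$. For $i\in S$, the index $i-1$ is not divisible by $B$, so $d_{i-1}=0$. Therefore

$$
2^{\ell+1}\theta=\sum_r\xi_r\sum_{i\in S,\ i>rB}2^{\ell+1+rB-i}.
$$

In the inner sum, the elements of $S$ that come from $a_r$ contribute exactly $a_r$. All others satisfy $i\ge(r+1)B+2$ and together contribute at most $2^{\ell-B}$. Thus

$$
\Phi(z)=\Bigl(\sum_ra_r\xi_r-b+\eta\Bigr)^2,\qquad 0\le\eta\le k2^{\ell-B}\le\tfrac14 .
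$$

This is at most $1/16$ if $\xi$ solves the instance, and at least $9/16$ otherwise. All zeros of $Q$ satisfy $\|z\|_\infty\le2^n$, which completes the proof. ∎

Combining this reduction with Theorem 3.5 gives the main result.

**Theorem 4.2.** Over dyadic sets:

1. problems (TR) and (SL), and the $\ell_1$- and $\ell_\infty$-projections, can be solved in polynomial time;
2. for every fixed $1<p<\infty$, computing an $\ell_p$-projection is NP-hard.

*Proof.* The first assertion follows from Theorem 3.5 and Section 2.1.

For the second, take $\Phi$ from Lemma 4.1 and let $Z:=\{z\in\mathbb Z^{n+1}\mid\|z\|_\infty\le2^n\}$. A minimizer of $\Phi$ over $Z$ decides the SUBSET SUM instance.

Complete the squares and clear denominators. Up to a positive factor and an additive constant, $\Phi$ becomes $\sum_j\kappa_j(L_j(z)-c_j)^2$. Here the $\kappa_j$ are positive integers, the $c_j$ are integers, and each $L_j$ is an integer multiple of a form in (1).

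Using base $4$, write each $\kappa_j$ as a sum of polynomially many powers $4^e$. For each such summand, create a row $2^eL_j$ with target $2^ec_j$. We obtain a dyadic matrix $W$ with $m$ rows and a vector $v\in\mathbb Z^m$. Minimizing $\Phi$ is the same as minimizing $\|r\|_2^2$, where $r:=Wz-v$. Let $\varrho$ be the minimum over $Z$. Since $0\in Z$, we have $\varrho+1\le U:=\|v\|_2^2+1$.

To pass to the $\ell_p$-norm, consider for $R>0$ the function

$$
g(t):=\frac{|R+t|^p+|R-t|^p-2R^p}{p(p-1)R^{p-2}} .
$$

It is even and convex, hence nondecreasing in $|t|$. By Taylor's theorem, $|g(t)-t^2|\le C_p\,t^4/R^2$ for $|t|\le R/2$, with $C_p$ depending only on $p$. Choose an integer $R\ge2U$ of polynomial length such that $mC_pU^4/R^2\le1/4$.

If $\|r\|_2^2=\varrho$, then $\sum_jg(r_j)\le\varrho+1/4$. Otherwise, truncate the entries of $r$ to $[-U,U]$. The truncated vector either equals $r$ or has an entry of size $U$, so its squared norm is at least $\varrho+1$. In this case $\sum_jg(r_j)\ge\varrho+3/4$.

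The vector $(R\mathbf 1+r,\,R\mathbf 1-r)$ has the form $W'z-v'$, where $W'$ consists of the rows of $W$ and $-W$ and is dyadic. We have shown that $\|W'z-v'\|_p^p$ is larger at every nonminimizer of $\Phi$ than at every minimizer, by at least $\tau:=p(p-1)R^{p-2}/2$.

Finally, choose an integer $\Gamma$ of polynomial length with $\Gamma^p\tau>(n+1)2^{np}$. The right-hand side bounds $\|z\|_p^p$ on $Z$. Hence every $\ell_p$-projection of $(\Gamma v',0)$ onto $\mathcal X(\Gamma W',2^n)$ minimizes $\Phi$ over $Z$. ∎

The reduction in [13] repeats columns of the constraint matrix. The separation survives this operation, and it does not need large matrix entries.

**Corollary 4.3.** There is an explicit class of matrices $A$ with entries in $\{-1,0,1\}$, closed under repetition of columns, with the following properties. Linear minimization over

$$
\{x\text{ integer}\mid Ax=b,\ \underline x\le x\le\overline x\}
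$$

takes polynomial time for all costs, right-hand sides and finite bounds. Minimizing a separable convex quadratic over these sets is NP-hard.

*Proof.* Given $(n,S)$, start from the variables $s,z_1,\dots,z_n$. Introduce further variables one at a time, each defined by one equation as a signed sum of distinct earlier variables. Copies and sums produce $Ks$ and $2^iz_i$ through polynomially many intermediate multiples of $s$ and $z_i$. One more equation each produces $y_i$ and $w_\pm$. The class consists of the resulting matrices, with columns labeled by their variables and repeated arbitrarily.

Without repetitions and for integral $b$, the integer solutions of $Ax=b$ are the points $x^0+Wz$, $z\in\mathbb Z^{n+1}$. Here $x^0$ is found by substitution and $W$ is dyadic.

Repeating a column replaces a variable by a sum of bounded variables with linear costs. The least cost of a given sum is a convex piecewise-linear function on an interval. The linear problem is therefore an instance of (SL), and Theorem 3.5 applies. Hardness follows from Lemma 4.1. ∎

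**Remark 4.4.** The bound on $z$ plays no essential role. Apart from its last paragraph, the proof of Theorem 4.2 is valid with $Z=\mathbb Z^{n+1}$, and its matrices have full column rank. For such matrices, Cramer's rule confines closest vectors to a box of polynomial encoding length, so Theorem 3.5 also applies. Thus the closest vector problem on these lattices is polynomial for $p\in\{1,\infty\}$ and NP-hard for $1<p<\infty$.

The hardness concerns exact solutions, and this is unavoidable once (SL) is tractable. Restrict the residuals to $|r_j|\le\|v\|_2$, and replace $t^2$ by the maximum of its tangents at $0$ and at the points $\pm(1+\varepsilon)^e$, $e\ge0$, in this range. At the integers in the range, this model lies between $(1-\varepsilon^2)t^2$ and $t^2$. One instance of (SL) therefore minimizes $\|r\|_2^2$ within the factor $1/(1-\varepsilon^2)$.

### 4.2 Objectives given by an oracle

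The algorithms of [5, 13] access the objective through evaluations. In this model the gap is unconditional, and the forms $w_\pm$ are not needed.

**Theorem 4.5.** Let $W$ have the rows $s,y_1,\dots,y_n$, and let $\mathcal X=\mathcal X(W,2^n)$. Suppose that a randomized algorithm solves (P) with probability at least $1/2$ for every twice continuously differentiable, strongly convex, separable function of $u$. Then it needs at least $2^{n-1}-1$ evaluations of the value, gradient and Hessian in the worst case, however many MILPs it solves.

*Proof.* Consider the quadratic

$$
f^\circ(u):=\sum_{i=1}^n2^{n-i}\bigl(y_i+\tfrac12\bigr)^2+\bigl(s+\tfrac12-2^{n-1}\bigr)^2 .
$$

By (2) and Lemma 2.2, it has exactly one minimizer in $\mathcal X$ for each $s\in\{0,\dots,2^n-1\}$.

Let $\beta(t):=\max\{0,1-4t^2\}^3/24$. This function is twice continuously differentiable, with $|\beta''|\le1$. For $c\in\{0,\dots,2^n-1\}$, the function $f^c:=f^\circ-\beta(s-c)$ is separable and strongly convex. Its unique minimizer in $\mathcal X$ has $s=c$.

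An evaluation at any real point distinguishes $f^c$ from $f^\circ$ for at most one $c$. Fix the random choices of an algorithm that makes at most $T$ evaluations, and run it on $f^\circ$. For all but at most $T$ values of $c$, its run on $f^c$ is identical. Hence it succeeds for at most $T+1$ values of $c$. Averaging over $c$ and the random choices gives $(T+1)2^{-n}\ge1/2$. ∎

The same ties affect outer approximation with separate cuts for each term, as proposed in [12]. If a termwise underestimator of $f^\circ$ has the correct minimum over $\mathcal X$, it is exact at all $2^n$ minimizers. Its term in $s$ then needs at least $2^{n-1}$ linear pieces.

### 4.3 Approximate projections

The approximation scheme in Remark 4.4 uses (SL), whereas the method of [8] uses only (TR). Suppose, as in the partial localization of [8], that distances are measured in $u\in\mathbb R^m$ alone. Bisection with (TR) computes the $\ell_\infty$-distance, which approximates the $\ell_p$-distance within $m^{1/p}$. The last theorem shows that this exponent cannot be improved.

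We use the following case of the extractor theorem of Guruswami, Umans and Vadhan [11, Theorem 1.5].

> There is an integer constant $c_0$ with the following property. For all $k\ge2$ and $\lambda\le k/2$, there is a map $E\colon\{0,1\}^k\times Y\to\{0,1\}^\lambda$ with $|Y|\le k^{c_0}$, computable in time polynomial in $k$, such that $E(a,y)$ is within total variation distance $1/4$ of uniform whenever $a$ is uniform on a set $A$ of at least $4^\lambda$ strings and $y$ is independent and uniform on $Y$.

In particular, $E(A\times Y)$ then covers at least three quarters of $\{0,1\}^\lambda$. The use of extractors to bound lists of codewords is due to Ta-Shma and Zuckerman [17]. Recovering a short list one prefix at a time is also a known device; see [15].

**Theorem 4.6.** For every $0<\varepsilon<1$ there is a polynomial-time map from Boolean formulas to bounded mixed-integer linear sets $\mathcal X$, with real variables $u\in\mathbb R^m$, such that:

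1. given the formula, (TR) can be solved in polynomial time for all costs and boxes on $u$;
2. for every fixed $1\le p<\infty$, it is NP-hard to find a feasible point that minimizes $\|u\|_p$ within the factor $m^{(1-\varepsilon)/p}$.

*Proof.* Fix an integer $t>(2c_0+6)/\varepsilon$. By adding unused variables, we may assume that the number $k$ of variables is a sufficiently large power of two and exceeds the length of the formula. Put

$$
q:=k^t,\qquad r:=(c_0+2)\log_2k,\qquad\lambda:=\log_2q+r\le k/2 .
$$

Take $E$ as above, and identify its range with the set of *symbols* $\{1,\dots,q\}\times\{\pm1\}^r$. Note that $|Y|\le2^r/4$.

*Construction.* The coordinates of $u$ form groups of size $r$, indexed by triples $(j,y,g)$ with $1\le j\le k$, $y\in Y$ and $1\le g\le q$. Thus $m=hq$, where $h:=k|Y|r\le k^{c_0+2}$.

For $a\in\{0,1\}^k$, let $a^j$ be $a$ with all entries after the $j$-th set to zero. Define the *codeword* $u(a)$ as follows. If $E(a^j,y)=(g,\sigma)$, the group $(j,y,g)$ holds the sign vector $\sigma$. All other groups are zero. Each codeword has exactly $h$ nonzero entries.

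Call a vector in $\{-1,0,1\}^m$ *dense* if it has at least $q/4$ nonzero entries. Let $\mathcal U$ consist of all dense vectors and the codewords of satisfying assignments.

Write $u=u^+-u^-$ with binary vectors $u^\pm$. A circuit of polynomial size with inputs $(u^+,u^-,a)$ checks whether $u$ is dense or equals $u(a)$ with $a$ satisfying. Expressing its gates by linear inequalities in binary variables gives a set $\mathcal X$ whose projection onto $u$ is $\mathcal U$.

*Hardness.* We have $q/(4h)=m/(4h^2)>m^{1-\varepsilon}$, because $4h^2\le k^{2c_0+6}<q^\varepsilon$. On $\mathcal U$, the number $\|u\|_p^p$ counts the nonzero entries. If the formula is satisfiable, an approximate minimizer has at most $m^{1-\varepsilon}h<q/4$ of them. Otherwise every feasible point has at least $q/4$.

*Tractability.* Let a cost $c$ and a box $\mathbb B$ be given. The best dense vector in $\mathbb B$ is found by dynamic programming over the number of nonzero entries. Call a coordinate *open* if its interval contains both $-1$ and $1$.

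Suppose that at least $q/4$ coordinates are open. Take any codeword in $\mathbb B$ and set each open coordinate to the cheaper of $\pm1$. The result is dense, lies in $\mathbb B$ and costs no more. So the dense vectors suffice to solve (TR).

Suppose instead that fewer than $q/4$ coordinates are open. Call $(g,\sigma)$ *admissible at level $j$* if, for some $y$, the box allows $\sigma$ in the group $(j,y,g)$. A group with no open coordinate allows at most one sign vector. So the number of admissible symbols at each level is at most

$$
(q/4)\,2^r+|Y|\,q\le q\,2^r/2 .
$$

Let $A_j$ be the set of strings $a=a^j$ such that $E(a^i,y)$ is admissible at level $i$ for all $i\le j$ and $y\in Y$. The image $E(A_j\times Y)$ contains at most half of all symbols. Therefore $|A_j|<4^\lambda$, which is polynomial in $k$.

Starting from $A_0=\{0\}$, we compute $A_j$ from $A_{j-1}$ by trying both values of the $j$-th bit. The set $A_k$ contains every $a$ with $u(a)\in\mathbb B$. Testing its elements against the formula and the box, and comparing with the best dense vector, solves (TR). ∎

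## 5 Final remarks

Replacing round norms by polyhedral ones can make the difference between an NP-hard and a polynomial subproblem over the same constraints. Conversely, unless P = NP, no polynomial-time sequence of separable linearizations computes Euclidean projections over general integer programs. These are worst-case statements about sets designed for the purpose, and they do not predict solver performance on a given model.

Two limitations suggest further work. Theorem 3.5 covers $\ell_\infty$ trust regions and $\ell_1$ penalties, but not $\ell_1$ trust regions, which couple the coordinates. Theorem 4.6 allows costs and bounds only on the real variables, which is all that the subproblem of [8] needs when the objective does not depend on $z$. We do not know whether projection can be hard to approximate within a constant factor when (TR) is tractable for costs and bounds on all variables.
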